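# Reaching Alignment and Uniformity on the Hypersphere: Global Convergence of Contrastive Learning with Finitely Many Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Isola (2020) showed that the contrastive loss with $M$ negatives converges, as $M\to\infty$, to a sum of two terms that favor aligned and uniform features. We prove that training reaches these properties, and that exact uniformity does not require the limit. For data with finitely many views per instance, noisy gradient descent on the features converges exponentially fast to a perfectly uniform state. This holds from every initialization, in every dimension and at every temperature $\tau$. When $M=\infty$, any positive noise suffices. For large finite $M$, the critical noise level is $\big(e/(2\tau\log_2M)\big)^{\log_2M}$ up to powers of $\log M$, and convergence to uniformity fails below it. The remaining misalignment is at most proportional to the noise. For arbitrary data, we also prove a global stability bound for the uniformity term, and a $1/M$ error bound whose constant is polynomial in $1/\tau$ in each fixed dimension.

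## 1 Introduction

Contrastive methods train an encoder with values on the unit hypersphere by pulling positive pairs together and pushing random pairs apart. A standard explanation of their behavior is Theorem 1 of Wang & Isola (2020). Up to an error $O(M^{-1/2})$, the normalized loss is the sum of a term minimized by *aligned* encoders and a term minimized by *uniform* encoders.

That theorem describes the global minimizers of a limit. It leaves open whether gradient-based training finds them. It also cannot give exact uniformity at finite $M$, since a small perturbation of an objective may move its minimizers. Improving the error to $O(1/M)$, as Whiteley (2026) has done, settles neither question.

We answer both questions for noisy training of unconstrained features. The key fact is that the uniformity term is *star-convex* around the uniform distribution at every temperature. This paper contributes the following.

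- For arbitrary data, we show that the uniformity term controls the distance to the uniform distribution. We also reduce the constant in the $1/M$ error from exponential to polynomial in $1/\tau$, in each fixed dimension.
- We prove that noisy gradient descent converges globally to perfectly uniform features, for all sufficiently large $M$.
- We determine, up to powers of $\log M$, how much noise this requires. The amount is smaller than every power of $1/M$.
- With two views per instance, we prove that an explicit noise schedule reaches alignment and uniformity at polynomial rates.

## 2 Related Work

**Alignment and uniformity.** Whiteley (2026) bounds the error in Wang & Isola's theorem between $-(e^{2/\tau}-1)^2/(8M)$ and $\log(1+e^{2/\tau}/M)$. Zhao et al. (2026) bound the uniformity term from above by a kernel discrepancy, and give a matching lower bound for densities uniformly close to $1$. Our lower bound holds for every distribution. Koromilas et al. (2024) extend the limit theorem to other losses and list the minimizers of the expected finite-batch loss as unknown. Cai et al. (2026) prove that gradients also converge as $M\to\infty$.

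**Noisy gradient descent on distributions.** Chizat (2022) and Nitanda et al. (2022) prove exponential convergence of mean-field Langevin dynamics for convex objectives, and Chizat also treats annealing. We use their comparison with a proximal Gibbs measure, with star-convexity replacing convexity. Chaudhry (2026) applies simulated annealing theory to the contrastive loss and obtains convergence under a logarithmic schedule. Lin & Rigollet (2026) study noiseless flows for pairwise energies with nonnegative spectrum, but the contrastive loss is not a pairwise energy. For pairwise energies, it is classical that a negative harmonic coefficient destabilizes the uniform measure (see Bilyk et al., 2019). Our lower bound on the noise uses this idea.

**Diversity of a distribution.** Up to sign and an additive constant, the uniformity term is a similarity-sensitive entropy. Such entropies need not be concave, even for positive definite kernels (Miller, 2026). Our Lemma 1 is a special case of the maximum diversity theorem (Leinster & Meckes, 2015; Leinster & Roff, 2019), for which we include a short proof.

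## 3 Preliminaries on the Contrastive Loss

Let $S$ be the unit sphere in $\mathbb R^m$, $m\ge2$, with uniform probability measure $\sigma$. Positive pairs follow a symmetric law $p_{\rm pos}$ with marginal $p_{\rm data}$. Put $\kappa=1/\tau$. For a measurable encoder $f$ with values in $S$,

$$
\mathcal L_{\rm contrastive}=\mathbb E\left[-\log\frac{e^{\kappa f(x)\cdot f(y)}}{e^{\kappa f(x)\cdot f(y)}+\sum_{i=1}^Me^{\kappa f(x)\cdot f(x_i^-)}}\right],
$$

where $(x,y)\sim p_{\rm pos}$ and the $x_i^-\sim p_{\rm data}$ are independent.

**Normalization.** We write $s=u\cdot v$ and set

$$
Z=\int e^{\kappa u\cdot v}\,d\sigma(v),\qquad K(u,v)=K(s)=e^{\kappa s}/Z,\qquad D=K(1).
$$

Jensen's inequality gives $Z\ge1$, so $1<D\le e^{1/\tau}$. Integrating over a cap of radius $(1+\kappa)^{-1/2}$ also gives

$$
D\le C_m(1+1/\tau)^{(m-1)/2}.
$$

Let $\gamma$ be the law of $(f(x),f(y))$ and $\mu$ its marginal. Put $\nu=\mu-\sigma$ and $U(u)=\int K(u,v)\,d\mu(v)$. The normalized loss is

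$$
\mathcal L_M=\mathcal L_{\rm contrastive}-\log(M/D)=\int h_\mu(u,u\cdot v)\,d\gamma(u,v),
$$

$$
h_\mu(u,s)=\kappa(1-s)+\mathbb E_{v_i\sim\mu}\log\frac{K(s)+\sum_{i=1}^MK(u,v_i)}{M}.
$$

For $M=\infty$, the last expectation is replaced by $\log U(u)$.

**The two metrics.** Following Wang & Isola, let $\mathcal L_{\rm align}=\int\|u-v\|^2d\gamma$ and $\mathcal L_{\rm uniform}=\log\iint e^{-\kappa\|u-v\|^2/2}d\mu\,d\mu$. The excess of $\mathcal L_{\rm uniform}$ over its value at $\sigma$ is

$$
\Delta=\log(1+\chi),\qquad \chi=\iint K\,d\nu\,d\nu=\int U\,d\mu-1 .
$$

It vanishes exactly when $\mu=\sigma$, in which case the features are called *perfectly uniform*. In this notation,

$$
\mathcal L_\infty=\frac\kappa2\mathcal L_{\rm align}+\Phi(\mu),\qquad \Phi(\mu)=\int\log U\,d\mu .
$$

Wang & Isola prove that $\mathcal L_M-\mathcal L_\infty=O(M^{-1/2})$ and that $\Phi\ge0$, with equality only at $\sigma$.

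## 4 Feature Dynamics on the Hypersphere

The alignment term is linear in the law of the features, so the difficulty lies in $\Phi$. Convergence proofs for convex objectives use the tangent-line inequality between the current state and the minimizer. We prove this inequality for $\Phi$ directly. At finite $M$ it can fail, but the failure comes from spherical harmonics of degree about $\log_2M$ and higher. These have so little effect on the loss that very weak noise compensates for them.

### 4.1 Quantifying the Distance to the Optimum

**Proposition 1 (Star-convexity).** *For every $\tau>0$ and every probability measure $\mu$ on $S$,*

$$
\frac{d}{d\theta}\Big|_{\theta=1}\Phi(\sigma+\theta\nu)=\int\log U\,d\nu+\int\Big(1-\frac1U\Big)d\mu\ \ge\ \Phi(\mu).\tag{1}
$$

*Consequently, $\Phi(\sigma+\theta\nu)\le\theta\,\Phi(\mu)$ for $0\le\theta\le1$.*

*Proof.* Appendix A.1. ∎

The estimate behind this proposition also makes Wang & Isola's theorem quantitative.

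**Theorem 1 (Stability and error of the limit).** *For every data distribution, encoder, $\tau>0$ and $M\ge1$:*

1. *With $A=\dfrac{D\log D-D+1}{(D-1)^2}$, we have $A\,(e^\Delta-1)\le\Phi(\mu)\le\Delta$. The constant $A$ is optimal within a factor of $2$.*
2. *The error satisfies*
$$
-\Big(1+\frac2\tau\Big)\frac DM\ \le\ \mathcal L_M-\mathcal L_\infty\ \le\ \log\Big(1+\frac DM\Big).
$$
*As $M\to\infty$, every perfectly aligned and uniform encoder attains the upper bound within a factor of $2$.*

*Proof.* Appendix A.1. ∎

The inequality $\Phi\le\Delta$ is the known one (Zhao et al., 2026). In result 2, the upper bound improves on Whiteley's for every $\tau$, and the lower bound does so for every $\tau\le1/2$. Whiteley observes that exponential dependence on $1/\tau$ cannot be avoided in general. Theorem 1 shows that it can occur only if the dimension grows.

### 4.2 Long-Time Behavior of Contrastive Training

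We now specify the data and the training process.

**Definition (Data with $n$ views).** A sample is a pair $(\omega,i)$, where the instance $\omega$ has a nonatomic law and the view $i$ is uniform on $\{1,\dots,n\}$, $n\ge2$. A positive pair is $((\omega,i),(\omega,j))$, where $(i,j)$ is independent of $\omega$ and has law $(p_{ij})$. The matrix $p$ is symmetric with uniform marginals, and its nonzero entries form a connected graph.

The loss then depends only on the law $\Gamma$ of $z=(f(\omega,1),\dots,f(\omega,n))\in S^n$. Let $V_\Gamma(z)$ be the first variation of $\mathcal L_M$ with respect to $\Gamma$.

**Definition (Noisy training).** Given a noise level $\varepsilon(t)>0$ and an initial law $\Gamma_0$, the features of each instance follow

$$
dX_t=-\nabla V_{\Gamma_t}(X_t)\,dt+\sqrt{2\varepsilon(t)}\,dB_t,\qquad\Gamma_t=\operatorname{Law}(X_t),\tag{2}
$$

where $B$ is Brownian motion on $S^n$.

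Up to a change of time unit, (2) is gradient descent on $f$ in $L^2(p_{\rm data})$, with independent noise added to each feature. Some noise is needed for convergence from every initialization, since constant encoders are stationary points. At constant noise, (2) decreases the free energy

$$
F_\varepsilon(\Gamma)=\mathcal L_M+\varepsilon\,\mathrm{KL}(\Gamma\,|\,\sigma^{\otimes n}).
$$

The critical noise scale is

$$
\varepsilon_M=\Big(\frac{e}{2\tau\log_2M}\Big)^{\log_2M}=M^{-(1+o(1))\log_2\log M}.
$$

**Theorem 2 (Global convergence).** *Fix $m\ge2$, $\tau>0$ and $p$. There are positive constants $M_0,T,C_*,C,c$, depending only on these, such that the following holds for $M_0\le M\le\infty$. Call $\varepsilon\in(0,1]$ admissible if $M=\infty$ or $\varepsilon\ge(\log M)^{C_*}\varepsilon_M$.*

1. *Let the noise be an admissible constant $\varepsilon$. Then $F_\varepsilon$ has a unique minimizer $\Gamma_\varepsilon$, and its features are perfectly uniform. For every $\Gamma_0$ and all $t\ge1$, with $\lambda=e^{-C/\varepsilon}$,*
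$$
\Delta(t)+\varepsilon\,\mathrm{KL}(\Gamma_t\,|\,\Gamma_\varepsilon)\le Ce^{-\lambda t},\qquad\mathcal L_{\rm align}(t)\le C(\varepsilon+e^{-\lambda t}).
$$

2. *Let $n=2$ and $\varepsilon(t)=\max\{\varepsilon,\min\{1,\sqrt{T/t}\}\}$, where $\varepsilon$ is admissible, or where $\varepsilon=0$ and $M=\infty$. For every $\Gamma_0$ and all $t\ge T$,*
$$
\Delta(t)\le C\varepsilon(t)^2,\qquad\mathcal L_{\rm align}(t)\le C\varepsilon(t).
$$
*If $\varepsilon>0$ and $t\ge t_1=T/\varepsilon^2$, then also $\Delta(t)+\varepsilon\,\mathrm{KL}(\Gamma_t|\Gamma_\varepsilon)\le C\varepsilon^2e^{-c\varepsilon(t-t_1)}$.*

3. *Let $M<\infty$, and let the noise be a constant $0<\varepsilon\le(\log M)^{-C_*}\varepsilon_M$. Then no minimizer of $F_\varepsilon$ has perfectly uniform features. Moreover, there are initial laws with smooth positive densities for which $\inf_{t\ge0}\Delta(t)>0$.*

*Proof.* Appendix A.2. ∎

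**Relation with the limit theorem.** For $M=\infty$ and two views, result 2 shows that training attains both optimal values identified by Wang & Isola. From any initialization, including a collapsed one, $\Delta=O(1/t)$ and $\mathcal L_{\rm align}=O(t^{-1/2})$.

**Relation with the error term.** By Theorem 1, the order $1/M$ is optimal for the *value* of the loss. Theorem 2 shows that the trained *features* can be much more accurate. At the smallest admissible noise, their limit is exactly uniform and has misalignment at most $M^{-(1+o(1))\log_2\log M}$.

## 5 Discussion

Noisy descent on the contrastive loss reaches alignment and uniformity globally, and the number of negatives determines how much noise it needs. Two limitations suggest further work.

**Rates and constants.** The constants in Theorem 2, including $M_0$, depend on $m$ and $\tau$ and have not been optimized. The rate in result 1 is exponentially small in $1/\varepsilon$. We prove polynomial rates only for two views.

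**Beyond unconstrained features.** Theorem 2 concerns the population loss in continuous time, on data for which alignment and uniformity are compatible. It does not cover network parametrizations or views shared between instances. Proposition 1 and Theorem 1 have no such restrictions.

## A Proofs and Auxiliary Results

Appendix A.1 proves the results for arbitrary data. Appendix A.2 extends (1) to finite $M$ and deduces Theorem 2.

We write $K^j$ for the pointwise power of $K$, and $K^j\nu(u)=\int K(u,v)^j\,d\nu(v)$. By the Funk–Hecke formula and the Bessel series, $K^j$ acts on spherical harmonics of degree $k$ with eigenvalue

$$
\lambda_{j,k}=Z^{-j}j^kq_k\sum_{l\ge0}\frac{(j\kappa/2)^{2l}}{l!\,(k+m/2)_l},\qquad q_k=\frac{(\kappa/2)^k}{(m/2)_k},
$$

where $(x)_l$ is the rising factorial. The sum lies between $1$ and $\cosh(j\kappa)$, so

$$
Z^{-j}j^kq_k\le\lambda_{j,k}\le D^jj^kq_k.\tag{3}
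$$

In particular, every $K^j$ is positive definite. Since $\lambda_{1,0}=1$, the kernel $K-1$ is positive semidefinite.

### A.1 Proofs for Section 4.1

**Lemma 1.** *Every probability measure $\mu$ satisfies $\int U^{-1}d\mu\le1$.*

*Proof.* Let $w=1/U$. Since $K-1$ is positive semidefinite and $K\ge0$,

$$
\Big(\int w\,d\mu\Big)^2\le\iint K(u,v)w(u)w(v)\,d\mu\,d\mu\le\iint K(u,v)\frac{w(u)^2+w(v)^2}{2}\,d\mu\,d\mu=\int w\,d\mu.\qquad∎
$$

*Proof of Proposition 1.* The identity in (1) follows by differentiation, using $K\nu=U-1$. Since $\int U\,d\sigma=1$, Jensen's inequality gives $\int\log U\,d\sigma\le0$. Thus the first integral in (1) is at least $\Phi(\mu)$. The second is nonnegative by Lemma 1.

Let $\varphi(\theta)=\Phi(\sigma+\theta\nu)$. Applying (1) to $\sigma+\theta\nu$ gives $\theta\varphi'(\theta)\ge\varphi(\theta)$, so $\varphi(\theta)/\theta$ is nondecreasing. ∎

*Proof of Theorem 1.*

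**Result 1: stability.** The upper bound is Jensen's inequality. For the lower bound, consider

$$
A(x)=\frac{x\log x-x+1}{(x-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(x-1)}.
$$

This function is decreasing, so $0<A=A(D)\le A(1)=1/2$. For $0<x\le D$,

$$
\log x=1-\frac1x+A(x)\frac{(x-1)^2}{x}\ge A\cdot(x-1)+(1-A)\Big(1-\frac1x\Big).
$$

Set $x=U$ and integrate against $\mu$. Lemma 1 gives $\Phi\ge A\chi$.

A constant encoder has $\Phi/\chi=\log D/(D-1)=\int_0^1dt/(1+t(D-1))$. By Chebyshev's integral inequality, this is at most $2A$.

**Result 2: the error.** Two applications of Jensen's inequality, followed by Lemma 1, give

$$
\mathcal L_M-\mathcal L_\infty\le\int\log\Big(1+\frac{D}{MU}\Big)d\mu\le\log\Big(1+\frac DM\Big).
$$

For the lower bound, fix $u$ and let $Y=\sum_iK(u,v_i)/(MU(u))$. Then $\mathbb EY=1$, $\operatorname{Var}Y\le D/(MU(u))$ and $Y\ge e^{-2\kappa}$. For $x\ge e^{-2\kappa}$,

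$$
\frac{x-1-\log x}{(x-1)^2}=\int_0^1\frac{t\,dt}{1+t(x-1)}\le\frac{2\kappa}{1-e^{-2\kappa}}\le1+2\kappa .
$$

Hence $\mathbb E\log Y\ge-(1+2\kappa)D/(MU(u))$. Dropping $K(s)$ only decreases $h_\mu$, so Lemma 1 gives the lower bound.

For an aligned and uniform encoder, the error is $\mathbb E\log(D/M+Y)$. By Taylor expansion, $M$ times this quantity tends to $D-\frac12(\int K^2d\sigma-1)\ge D/2$. ∎

### A.2 Proofs for Section 4.2

From now on, $C$, $c$ and the constants in $O(\cdot)$ depend only on $(m,\tau,p)$ and may change between lines. We assume that $M$ is sufficiently large.

**Standard tools.** The function $V_\Gamma$ is smooth, and its derivatives are bounded and Lipschitz in $\Gamma$ for the Wasserstein distance. Hence (2) has a unique solution from every initial law (Sznitman, 1991). For $t>0$, parabolic regularity gives a positive density, smooth in $z$, that solves $\partial_t\Gamma=\operatorname{div}(\Gamma\nabla V_\Gamma+\varepsilon\nabla\Gamma)$.

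A law $P$ satisfies $\mathrm{LSI}(\alpha)$ if, for all $\Gamma$,

$$
\alpha\,\mathrm{KL}(\Gamma|P)\le I(\Gamma|P):=\int|\nabla\log(d\Gamma/dP)|^2d\Gamma .
$$

We use the following facts (Bakry, Gentil & Ledoux, 2014).

- Normalized volume on a compact connected manifold satisfies an LSI.
- LSIs pass to products and Lipschitz images, with constants depending only on the original constants and the Lipschitz constant.
- If $P$ satisfies $\mathrm{LSI}(\alpha)$, the law proportional to $e^{-W}P$ satisfies $\mathrm{LSI}(\alpha e^{-\operatorname{osc}W})$, where $\operatorname{osc}=\sup-\inf$ (Holley–Stroock).
- $\operatorname{Ent}_P(g^2)\le\operatorname{Ent}_P((g-\mathbb E_Pg)^2)+2\operatorname{Var}_Pg$ (Rothaus).

#### A.2.1 The rotation-invariant equilibrium

The function $h(s)=h_\sigma(u,s)$ does not depend on $u$. Differentiation gives $-\kappa\le h'\le-\kappa/2$ and $|h''|\le\kappa^2$ when $M\ge2e^{2\kappa}$. Define

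$$
a(z)=\sum_{i,j}p_{ij}(1-z_i\cdot z_j),\qquad H(z)=\sum_{i,j}p_{ij}\big(h(z_i\cdot z_j)-h(1)\big),\qquad\Gamma_\varepsilon\propto e^{-H/\varepsilon}\sigma^{\otimes n}.
$$

Then $\kappa a/2\le H\le\kappa a$ and $\mathcal L_{\rm align}=2\int a\,d\Gamma$. The law $\Gamma_\varepsilon$ is invariant under the orthogonal group. Under its pair law $\gamma_\varepsilon$, the point $u$ is therefore uniform and independent of $s=u\cdot v$.

Put $\mathrm{KL}_\varepsilon=\mathrm{KL}(\Gamma|\Gamma_\varepsilon)$ and $\Psi(\Gamma)=\int(h_\mu-h)\,d\gamma$. Since $\mathcal L_M=h(1)+\int H\,d\Gamma+\Psi$,

$$
G:=F_\varepsilon(\Gamma)-F_\varepsilon(\Gamma_\varepsilon)=\Psi(\Gamma)+\varepsilon\,\mathrm{KL}_\varepsilon.\tag{4}
$$

The second estimate below is a weighted Pinsker inequality in the style of Bolley & Villani (2005).

**Lemma 2.** *Let $0<\varepsilon\le1$ and $b=\int a\,d|\Gamma-\Gamma_\varepsilon|$. Then*

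$$
\int a\,d\Gamma\le C\varepsilon(1+\mathrm{KL}_\varepsilon),\qquad b^2\le C\varepsilon\,\mathrm{KL}_\varepsilon .
$$

*Proof.* By connectedness, $a$ is comparable to $\sum_{i\ge2}\|z_i-z_1\|^2$. For each fixed $r>0$, the integral $\int e^{-ra/\varepsilon}d\sigma^{\otimes n}$ is thus comparable to $\varepsilon^{(m-1)(n-1)/2}$. It follows that $\int e^{\kappa a/(4\varepsilon)}d\Gamma_\varepsilon\le C$. The Gibbs variational inequality gives the first claim.

For the second, we may assume that $g=d\Gamma/d\Gamma_\varepsilon$ exists. By Cauchy–Schwarz and $a\le2$,

$$
b^2\le\int a^2(\sqrt g+1)^2d\Gamma_\varepsilon\int(\sqrt g-1)^2d\Gamma_\varepsilon\le C\varepsilon(1+\mathrm{KL}_\varepsilon)\min\{2,\mathrm{KL}_\varepsilon\}\le C\varepsilon\,\mathrm{KL}_\varepsilon.\qquad∎
$$

The next proof uses the Lyapunov method (Bakry et al., 2008; Menz & Schlichting, 2014).

**Lemma 3.** *For $0<\varepsilon\le1$, the law $\Gamma_\varepsilon$ satisfies $\mathrm{LSI}(\alpha_\varepsilon)$ with $\alpha_\varepsilon\ge e^{-C/\varepsilon}$. If $n=2$, one can take $\alpha_\varepsilon\ge c$.*

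*Proof.* The first claim is Holley–Stroock. It also gives the second unless $\varepsilon$ is small, which we now assume.

Fix $e_1\in S$, and put $s=e_1\cdot v$, $\bar h=2p_{12}(h-h(1))$, $W(v)=\bar h(s)/\varepsilon$ and $P\propto e^{-W}\sigma$. The law $\Gamma_\varepsilon$ is the image of $\mathrm{Haar}_{SO(m)}\otimes P$ under the Lipschitz map $(O,v)\mapsto(Oe_1,Ov)$. It therefore suffices to treat $P$.

For smooth $g$, let $\phi=g\sqrt{dP/d\sigma}$. Integration by parts gives

$$
\int|\nabla g|^2dP=\int|\nabla\phi|^2d\sigma+\int Qg^2dP,\tag{5}
$$

where

$$
Q=\tfrac14|\nabla W|^2-\tfrac12\operatorname{div}\nabla W=(1-s^2)\Big(\frac{\bar h'^2}{4\varepsilon^2}-\frac{\bar h''}{2\varepsilon}\Big)+\frac{(m-1)s\bar h'}{2\varepsilon}.
$$

The first summand is at least $c(1-s^2)/\varepsilon^2$. The second is at least $-C/\varepsilon$ everywhere, and at least $c/\varepsilon$ for $s\le-1/2$. Hence, for the cap $\Omega=\{s>1-C_1\varepsilon\}$ with $C_1$ large,

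$$
Q\ge c/\varepsilon-(C/\varepsilon)\mathbf 1_\Omega .
$$

The cap has radius $O(\sqrt\varepsilon)$, and $0\le W\le C$ on it. Thus $\int_\Omega g^2dP\le C\varepsilon\int|\nabla g|^2dP$ whenever $\int_\Omega g\,dP=0$. Applying (5) after subtracting a constant from $g$, we obtain

$$
\operatorname{Var}_Pg\le C\varepsilon\int|\nabla g|^2dP.\tag{6}
$$

Next, $-\log(dP/d\sigma)\le W\le C/\varepsilon$. The LSI for $\sigma$ and (5) give

$$
\operatorname{Ent}_P(g^2)\le\operatorname{Ent}_\sigma(\phi^2)+\frac C\varepsilon\int g^2dP\le C\int|\nabla g|^2dP+\frac C\varepsilon\int g^2dP.
$$

Apply this to $g-\mathbb E_Pg$, and use Rothaus's inequality and (6). ∎

#### A.2.2 The effect of finitely many negatives

Let $\Lambda=4/K(-1)$, and define

$$
\chi_j=\iint K^j\,d\nu\,d\nu,\qquad\vartheta=\sum_{j\ge2}\Lambda^jM^{1-j}\chi_j,\qquad y=\sqrt\chi+\sqrt\vartheta .
$$

We set $\vartheta=0$ when $M=\infty$. Positive definiteness gives $\|K^j\nu\|_\infty\le D^{j/2}\sqrt{\chi_j}$. By Cauchy–Schwarz,

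$$
\|K\nu\|_\infty\le Cy,\qquad\sum_{j\ge2}\Lambda^jM^{1-j}\|K^j\nu\|_\infty\le CM^{-1/2}y.\tag{7}
$$

Stirling's formula shows that

$$
\log q_k=\log\varepsilon_M+O(\log\log M)\qquad\text{when }k=\log_2M+O(1).\tag{8}
$$

**Lemma 4.** *For every $\eta>0$ there is $C_\eta$ such that, for all large finite $M$ and all $\mu$,*

$$
\vartheta\le\eta\chi+(\log M)^{C_\eta}\varepsilon_M\|\nu\|^2,\qquad\text{where }\|\nu\|=|\nu|(S).
$$

*Proof.* Let $\nu_k^2$ be the sum of the squared harmonic coefficients of $\nu$ in degree $k$. The space of these harmonics has dimension at most $(k+1)^m$, so the addition formula gives $\nu_k^2\le(k+1)^m\|\nu\|^2$. We have

$$
\chi=\sum_k\lambda_{1,k}\nu_k^2,\qquad\vartheta=\sum_kt_k\nu_k^2,\qquad t_k=\sum_{j\ge2}\Lambda^jM^{1-j}\lambda_{j,k}.
$$

Let $k_0=\lfloor\log_2(c_\eta M)\rfloor$ with $c_\eta>0$ small. By (3) and $j\le2^{j-1}$, every $k\le k_0$ satisfies

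$$
t_k\le\Lambda Dq_k\sum_{j\ge2}(\Lambda D2^k/M)^{j-1}\le\eta q_k/Z\le\eta\lambda_{1,k}.
$$

For the remaining degrees, use $q_{k_0+i}\le q_{k_0}(\kappa/2)^i/i!$ and $k_0+i+1\le(k_0+1)2^i$. Summing first over $i$ gives

$$
\sum_{k\ge k_0}(k+1)^mt_k\le(k_0+1)^mq_{k_0}\sum_{j\ge2}(\Lambda De^{2^{m-1}\kappa})^jM^{1-j}j^{k_0}\le C(k_0+1)^mq_{k_0}.\tag{9}
$$

The last step uses $j^{k_0}\le(c_\eta M)^{j-1}$, with $c_\eta$ small enough. Now apply (8). ∎

Let $\psi_\Gamma$ be the first variation of $\Psi$, so that $V_\Gamma=H+\psi_\Gamma$ up to a constant. The next lemma extends (1) to finite $M$. Its error is quadratic in $\Gamma-\Gamma_\varepsilon$, which is what permits exact convergence.

**Lemma 5.** *Let $\mathcal E=M^{-1/2}\chi+\vartheta+b^2/M$. Then*

$$
|\Psi-\Phi|\le C\mathcal E,\qquad\int\psi_\Gamma\,d(\Gamma-\Gamma_\varepsilon)\ge\Phi-C\mathcal E.
$$

*Moreover, $|\Psi|\le Cy$, $\operatorname{osc}\psi_\Gamma\le C(y+b)$, and the first two derivatives of $V_\Gamma$ are bounded by $C$.*

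*Proof.* Suppose first that $M<\infty$. The proof has three parts.

**1. We expand the loss along the segment from $\sigma$ to $\mu$.** Let $\mu_\theta=\sigma+\theta\nu$ and $U_\theta=1+\theta K\nu$. Write $\mathbb E_\theta$ for expectation over independent $v_i\sim\mu_\theta$, and put

$$
R=\frac1M\Big(K(s)+\sum_{i=2}^MK(u,v_i)\Big)\in[K(-1),D].
$$

Since $\nu$ has total mass zero, expanding the logarithm gives

$$
\rho_\theta(u,s):=\partial_\theta h_{\mu_\theta}(u,s)=M\,\mathbb E_\theta\int\log\Big(R+\frac{K(u,v')}{M}\Big)d\nu(v')=\sum_{j\ge1}\beta_j^\theta(u,s)\,K^j\nu(u),
$$

where

$$
\beta_j^\theta=\frac{(-1)^{j+1}\,\mathbb E_\theta R^{-j}}{jM^{j-1}}.
$$

The coefficients $\beta_j^0$ do not depend on $u$. We have $|\partial_sR|\le C/M$ and $\mathbb E_\theta|R-U_\theta|\le CM^{-1/2}$, so

$$
|\beta_j^\theta|\le\Lambda^jM^{1-j},\qquad|\partial_s\beta_j^0|\le C\Lambda^jM^{-j},\qquad|\beta_1^0-1|\le CM^{-1/2}.\tag{10}
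$$

To control the dependence on $\theta$, let $R'=R-K(u,v_2)/M\ge K(-1)/2$. The binomial series gives

$$
\partial_\theta\mathbb E_\theta R^{-j}=(M-1)\sum_{i\ge1}\binom{-j}{i}M^{-i}\,\mathbb E_\theta[R'^{\,-j-i}]\,K^i\nu(u).
$$

Since $|\binom{-j}{i}|\le2^{i+j}$, the $i$-th term has absolute value at most $\Lambda^{i+j}M^{1-i}|K^i\nu(u)|$. For $i=j=1$, the term equals $-(U_\theta^{-2}+O(M^{-1/2}))K\nu$, while $\partial_\theta U_\theta^{-1}=-U_\theta^{-2}K\nu$. Integrating in $\theta$ and using (7), we obtain

$$
|\beta_j^\theta-\beta_j^0|\le C\Lambda^jM^{1-j}y,\qquad|(\beta_1^\theta-U_\theta^{-1})-(\beta_1^0-1)|\le CM^{-1/2}y.\tag{11}
$$

By (7) and (11), uniformly in $u$, $s$ and $\theta$,

$$
\rho_\theta-\frac{K\nu}{U_\theta}=\zeta(u,s)+O(M^{-1/2}y^2),\qquad\zeta(u,s)=\sum_{j\ge1}\big(\beta_j^0(s)-\mathbf 1_{j=1}\big)K^j\nu(u).
$$

**2. We integrate the expansion.** Under $\gamma_\varepsilon$, the point $u$ is uniform and independent of $s$. Since $\int K^j\nu\,d\sigma=0$, it follows that $\int\zeta\,d\gamma_\varepsilon=0$. By (7) and (10), $|\zeta(u,s)-\zeta(u,1)|\le C(1-s)y/M$. Therefore

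$$
\int\zeta\,d\gamma=\int\zeta\,d(\gamma-\gamma_\varepsilon)=\sum_{j\ge1}\big(\beta_j^0(1)-\mathbf 1_{j=1}\big)\chi_j+O(yb/M)=O(\mathcal E),
$$

where the last step uses (10) and $2yb\le y^2+b^2$. We have shown that

$$
\Big|\int\Big(\rho_\theta-\frac{K\nu}{U_\theta}\Big)d\pi\Big|\le C\mathcal E\qquad\text{for }\pi\in\{\gamma,\gamma_\varepsilon\},\ 0\le\theta\le1.\tag{12}
$$

Since $h_\mu-h=\int_0^1\rho_\theta\,d\theta$ and $\log U=\int_0^1K\nu/U_\theta\,d\theta$, this proves $|\Psi-\Phi|\le C\mathcal E$.

Varying the positive pair and the negatives in $\Psi$ gives

$$
\psi_\Gamma(z)=\sum_{i,l}p_{il}\,(h_\mu-h)(z_i,z_i\cdot z_l)+\frac1n\sum_iJ(z_i),\tag{13}
$$

where

$$
J(v')=\int\sum_{j\ge1}\beta_j^1(u,s)K(u,v')^j\,d\gamma(u,v).
$$

We have $\int J\,d\nu=\int\rho_1\,d\gamma$. Hence (12) yields

$$
\int\psi_\Gamma\,d(\Gamma-\Gamma_\varepsilon)=\int_0^1\!\!\int\rho_\theta\,d(\gamma-\gamma_\varepsilon)\,d\theta+\int\rho_1\,d\gamma=\int\log U\,d\nu+\int\Big(1-\frac1U\Big)d\mu+O(\mathcal E).
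$$

The second claim now follows from (1).

**3. We bound the first variation.** By (7) and (10), $|h_\mu-h|\le Cy$, and so $|\Psi|\le Cy$. By (11), replacing $\beta_j^1$ with $\beta_j^0$ changes $J$ by at most $Cy$. After this replacement, the integral against $\gamma_\varepsilon$ is constant in $v'$. The integral against $\gamma-\gamma_\varepsilon$ equals

$$
\sum_j\beta_j^0(1)K^j\nu(v')+O(b/M)=O(y+b).
$$

This bounds $\operatorname{osc}\psi_\Gamma$. The series for $J$ can be differentiated twice term by term, by (10). The average inside the logarithm in $h_\mu$ is at least $K(-1)$ and has bounded derivatives. These two facts give the derivative bounds.

Finally, let $M=\infty$. Then (13) holds with $\beta_1^\theta=1/U_\theta$ and $\beta_j^\theta=0$ for $j\ge2$. The left side of (12) vanishes and $|\beta_1^1-\beta_1^0|\le Cy$, so parts 2 and 3 apply. ∎

#### A.2.3 Proof of Theorem 2

**A differential inequality for admissible noise.** Pinsker's inequality gives $\|\nu\|^2\le2\,\mathrm{KL}_\varepsilon$. Take $C_*\ge C_\eta+1$. For admissible $\varepsilon$ and large $M$, Lemmas 2 and 4 give

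$$
\mathcal E\le2\eta\,(\chi+\varepsilon\,\mathrm{KL}_\varepsilon).
$$

Fix $\eta$ so small that the error $C\mathcal E$ in Lemma 5 is at most $\frac A2(\chi+\varepsilon\,\mathrm{KL}_\varepsilon)$. Theorem 1 gives $A\chi\le\Phi\le\chi$. Together with (4), Lemma 5 then yields

$$
\frac A2(\chi+\varepsilon\,\mathrm{KL}_\varepsilon)\le G\le2(\chi+\varepsilon\,\mathrm{KL}_\varepsilon),\tag{14}
$$

$$
\int\psi_\Gamma\,d(\Gamma-\Gamma_\varepsilon)+\varepsilon\,\mathrm{KL}_\varepsilon\ge\frac A4G,\qquad\operatorname{osc}\psi_\Gamma\le C\min\{1,\sqrt G\}.\tag{15}
$$

The last bound holds because $y$ and $b$ are bounded and $y^2+b^2\le CG$. By (14), $\Gamma_\varepsilon$ is the unique minimizer of $F_\varepsilon$. By (14) and Lemma 2,

$$
\Delta+\varepsilon\,\mathrm{KL}_\varepsilon\le CG,\qquad\mathcal L_{\rm align}\le C(\varepsilon+G).\tag{16}
$$

Following Chizat (2022) and Nitanda et al. (2022), let $\hat\Gamma\propto e^{-\psi_\Gamma/\varepsilon}\Gamma_\varepsilon$. Jensen's inequality and (15) give

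$$
\varepsilon\,\mathrm{KL}(\Gamma|\hat\Gamma)=\varepsilon\,\mathrm{KL}_\varepsilon+\int\psi_\Gamma\,d\Gamma+\varepsilon\log\int e^{-\psi_\Gamma/\varepsilon}d\Gamma_\varepsilon\ge\frac A4G.\tag{17}
$$

Now let $\varepsilon(t)$ be admissible, nonincreasing and piecewise smooth, and evaluate $G$ at $(\Gamma_t,\varepsilon(t))$. Integration by parts, together with $\frac{d}{d\varepsilon}F_\varepsilon(\Gamma_\varepsilon)=\mathrm{KL}(\Gamma_\varepsilon|\sigma^{\otimes n})$, gives

$$
G'=-\varepsilon^2I(\Gamma|\hat\Gamma)+\varepsilon'\Big(\mathrm{KL}_\varepsilon-\frac1\varepsilon\int H\,d(\Gamma-\Gamma_\varepsilon)\Big).
$$

The second summand is at most $\kappa|\varepsilon'|b/\varepsilon$. We bound the first by Holley–Stroock, (15) and (17). This gives

$$
G'\le-c\,\varepsilon\,\alpha_\varepsilon\exp\Big(-\frac{C\min\{1,\sqrt G\}}{\varepsilon}\Big)G+\frac{C|\varepsilon'|\sqrt G}{\varepsilon}.\tag{18}
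$$

**Result 1: convergence at constant noise.** We first bound $G(1)$ independently of $\Gamma_0$. Let $x(t)=\mathrm{KL}(\Gamma_t|\sigma^{\otimes n})$ and $I_t=I(\Gamma_t|\sigma^{\otimes n})$. By Lemma 5,

$$
x'=\int\operatorname{div}\nabla V_{\Gamma_t}\,d\Gamma_t-\varepsilon I_t\le C-\varepsilon I_t .
$$

Let $g^2$ be the density of $\Gamma_t$, and fix a Sobolev exponent $r>2$ for $S^n$. The Jensen and Sobolev inequalities give

$$
x\le\frac{2}{r-2}\log\int g^r\,d\sigma^{\otimes n}\le C+C\log(1+I_t).
$$

Thus $x'\le C-c\varepsilon e^{c_1x}$ for some $c_1>0$, which implies $(e^{-c_1x})'\ge c\varepsilon-Ce^{-c_1x}$. Integrating over $(0,1]$ gives $x(1)\le C+C\log(1/\varepsilon)$. Since $|\mathcal L_M|\le C$, we obtain $G(1)\le C$.

By (18) and Lemma 3, $G'\le-e^{-C/\varepsilon}G$. Result 1 follows from (16).

**Result 2: polynomial rates for two views.** The noise equals $1$ on $[0,T]$. By the preceding argument, $G(T)<1$ when $T$ is large.

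While the noise decreases, $\varepsilon'(t)=-\varepsilon(t)^3/(2T)$. Suppose that $G(t)=\varepsilon(t)^2$ at such a time. Since $\alpha_\varepsilon\ge c$ by Lemma 3, (18) gives, for $T$ large,

$$
G'\le-c\,\varepsilon(t)^3+\frac{C\varepsilon(t)^3}{T}<-\frac{\varepsilon(t)^4}{T}=\big(\varepsilon(t)^2\big)'.
$$

Therefore $G$ never crosses $\varepsilon(t)^2$ during this phase.

If $\varepsilon>0$, the noise is constant after $t_1$, so $G$ is nonincreasing and stays at most $\varepsilon^2$. The exponential factor in (18) is then bounded below, and $G'\le-c\varepsilon G$. Result 2 follows from (16).

**Result 3: failure below the threshold.** Choose $k$ with $C_2M\le2^k<2C_2M$, and consider

$$
\xi(s)=\sum_{j\ge1}\beta_j^0(s)\lambda_{j,k}.
$$

By (3), the term $j=1$ lies in $[0,Cq_k]$. The term $j=2$ lies in $[-C2^kq_k/M,\,-c2^kq_k/M]$. For $j\ge3$ we have $j\le3^{(j-1)/2}$, so these terms have total absolute value at most

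$$
\Lambda Dq_k\sum_{j\ge3}(\Lambda D3^{k/2}/M)^{j-1}=o(q_k),
$$

because $3^{k/2}=O(M^{0.8})$. Choosing first $C_2$ and then $M_0$ large gives

$$
-Cq_k\le\xi(s)\le-q_k\qquad\text{for all }s\in[-1,1].\tag{19}
$$

By (8), enlarging $C_*$ ensures that $\varepsilon\le q_k/4$. In particular, $\varepsilon k^2=o(1)$ as $M\to\infty$.

Let $g$ be a real spherical harmonic of degree $k$ with $\int g^2d\sigma=1$. For small $r>0$, take

$$
\Gamma_0=(1+rg(z_1))\,\Gamma_\varepsilon .
$$

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, and let $\mathbb E$ denote expectation under $\Gamma_\varepsilon$. Averaging $g(z_1)$ over the orthogonal maps that fix $z_i$ gives $P_k(z_1\cdot z_i)g(z_i)$. Hence, for bounded $\phi$ on $S$ and bounded orthogonally invariant $N$ on $S^n$,

$$
\mathbb E[N(z)g(z_1)\phi(z_i)]=\mathbb E[N(z)P_k(z_1\cdot z_i)]\int g\phi\,d\sigma.\tag{20}
$$

Since $|P_k|\le1$ on $[-1,1]$, Markov's polynomial inequality gives $0\le1-P_k(s)\le k^2(1-s)$. By Lemma 2 and connectedness,

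$$
\mathbb E|1-P_k(z_1\cdot z_i)|\le C\varepsilon k^2=o(1).
$$

Taking $N=1$ in (20) shows that $\Gamma_0$ has $\nu=r\delta g\,\sigma$ for a number $\delta=1-o(1)$. Therefore $\rho_0(u,s)=r\delta\,\xi(s)g(u)$.

The map $\theta\mapsto h_{\mu_\theta}(u,s)$ is concave. Indeed, the formula $\log x=\int_0^\infty(e^{-w}-e^{-wx})\,dw/w$ shows that its second derivative is

$$
-M(M-1)\,\mathbb E_\theta\int_0^\infty e^{-wR'}\Big(\int e^{-wK(u,v')/M}d\nu(v')\Big)^2\frac{dw}{w}\le0 .
$$

Thus $h_\mu-h\le\rho_0$. Since $\int\rho_0\,d\gamma_\varepsilon=0$, equations (19) and (20) give

$$
\Psi(\Gamma_0)\le r^2\delta\sum_{i,j}p_{ij}\,\mathbb E\big[\xi(z_i\cdot z_j)P_k(z_1\cdot z_i)\big]\le-\tfrac12r^2q_k .
$$

Also $\mathrm{KL}(\Gamma_0|\Gamma_\varepsilon)\le r^2$, so $G(0)\le-r^2q_k/4<0$. Every law with $\mu=\sigma$ has $\Psi=0$, and hence $G\ge0$. No such law can minimize $F_\varepsilon$.

Finally, $G$ is nonincreasing along (2), so $\Psi(\Gamma_t)\le G(0)<0$ for all $t$. Suppose that $\chi\to0$ along a sequence of times. Every $\lambda_{1,l}$ is positive, so every harmonic coefficient of $\nu$ tends to zero. By (9) and dominated convergence, $\vartheta\to0$. Lemma 5 then gives $\Psi\to0$, a contradiction. Hence $\inf_t\Delta(t)>0$. ∎
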